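# Near-Minimax Segmentation of Graph Time Series into Connected Clusters with a Single Spanning Tree

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose noisy measurements are taken over time at the nodes of a graph, and that between change points their mean is constant on connected clusters. Fitting such clusters exactly is NP-hard. Existing guarantees for efficient methods grow with the length of the cluster boundaries, which may exceed the statistical complexity of the problem by a nearly linear factor. This paper closes that gap on every graph, up to logarithmic factors. We construct in polynomial time one spanning tree in which every connected clustering cuts few edges. Up to a polylogarithmic factor, their number is at most the code length of the clustering for a receiver who already knows its boundary nodes and its number of clusters. A description length criterion on this tree can be minimized exactly. Its risk is within a polylogarithmic factor of the minimax risk of an oracle that is told the change points, the numbers of clusters and the boundary nodes.**

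***Index Terms*—change points, connected partitions, graph denoising, minimax risk, minimum description length, spanning trees**

## I. Introduction

IMAGINE sensors placed in pairs along a river. Each is adjacent to its neighbors on the same bank and to its partner across the water, so the graph is a ladder. In one season the readings separate upstream from downstream, and in the next they separate the two banks. The first clustering cuts two edges, while the second cuts a third of all edges. Yet a ladder with $p$ nodes has only $O(p^2)$ partitions into two connected clusters, so both should be easy to estimate. We ask whether one efficient method can realize such savings on every graph that offers them.

We adopt the model of Xu and Lee [1]. Let $G=(V,E)$ be a connected simple graph with $p\ge2$ nodes. One observes

$$x_{t,i,j}=\beta_{t,i}+\sigma\varepsilon_{t,i,j},\qquad 1\le t\le T,\quad i\in V,\quad 1\le j\le n_{t,i},$$

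with independent standard normal errors. We take $\sigma$ as known and write $n=\sum n_{t,i}\ge1$. A *clustering* is a partition of $V$ into connected sets. There are $M$ unknown change points, and in each of the resulting $M+1$ intervals the signal takes one value on each cluster of an unknown clustering. The loss is $\|\hat\beta-\beta\|_n^2=\sum n_{t,i}(\hat\beta_{t,i}-\beta_{t,i})^2$.

Xu and Lee derive a minimum description length (MDL) criterion and establish consistency of its minimizer when $p$ and $T$ are fixed and all $n_{t,i}$ diverge. Their search for this minimizer is heuristic, and the obstacle is a real one. When some nodes are unobserved, deciding whether two clusters fit the data exactly is NP-complete [2]. The related connected $2$-median problem is NP-hard to approximate within $p^{1-\epsilon}$ [3]. We show that the obstacle costs only logarithmic factors in risk if the fit may subdivide clusters.

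The closest statistical work is by Fan and Guan [4]. Their polynomial-time estimators have risk bounds proportional to the number of cut edges, or to the total effective resistance of those edges, and are minimax over the classes defined by the latter quantity. Guarantees for partition recovery [5], depth-first orderings [6] and random spanning trees [7] depend on the same quantities. All of these quantities are of order $p$ for the two river banks. Spatial clustering methods also often work on a fixed spanning tree, and their success depends on how that tree meets the unknown clusters [8], [9]. In [9], contracting the nodes away from the true boundary serves as an ideal reduction. Our oracle is of that kind.

Spanning trees with few crossings have also been studied in combinatorics. The general bounds of Chazelle and Welzl [10] grow as a power of $p$, and the strong thin tree theorem [11] bounds crossings by a fraction of the cut size. The strips in our proof are related to structures found in graphs without a large $K_{2,t}$ minor [12] and in vital linkages [13]. To our knowledge, no earlier result bounds crossings nearly linearly in the logarithm of the number of connected clusterings.

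## II. Methodology

Throughout, $L=\log(2p)$. The constants $c$ and $C$, and those implied by $O(\cdot)$, are universal.

### A. Homogeneous Case

For a clustering $P$, let $d(P)$ be its number of clusters. Let $W(P)$ be its *boundary*, the set of nodes with a neighbor in another cluster. Write $\mathcal P(W,d)$ for the set of clusterings with at most $d$ clusters in which every cut edge has an endpoint in $W$. Define

$$H(P)=\log_2|\mathcal P(W(P),d(P))|,\qquad N_d=|\mathcal P(V,d)|.$$

Thus $H(P)$ bits suffice to describe $P$ to a receiver who knows $W(P)$ and $d(P)$, and $H(P)\le\log_2N_{d(P)}$.

We use a simpler code. Fix a rooted spanning tree $F$, and let $\operatorname{cut}_F(P)$ count its edges that join different clusters. Deleting these edges refines $P$ into $1+\operatorname{cut}_F(P)$ subtrees, which can be encoded by listing their top nodes.

### B. Heterogeneous Case

A *tree model* consists of change points and, for each interval, a partition of $F$ into subtrees. Let $D$ be its total number of subtrees. The model is determined by $D$ pairs, each giving a starting time and a top node, so there are at most $(pT)^D$ such models.

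Assigning a level in $(\sigma/\sqrt n)\mathbb Z$ to each subtree produces a signal $b$. We define $\hat\beta$ by minimizing

$$\mathrm{MDL}_F=\frac1{2\sigma^2}\sum_{t,i,j}(x_{t,i,j}-b_{t,i})^2+\lambda D,\qquad \lambda=8\log(3pT),\tag{1}$$

over all tree models and levels.

### C. Theoretical Properties

All proofs are in the Appendix. The main result is combinatorial.

**Theorem 1.** *For every connected graph, Algorithm 1 returns in deterministic polynomial time a spanning tree $F$ such that, simultaneously for all clusterings $P$,*

$$\operatorname{cut}_F(P)\le CL^8H(P).$$

This is optimal up to logarithmic factors. A clustering is determined by its cut tree edges and the cluster labels below them. Hence, for any spanning tree, some clustering with at most $d$ clusters cuts at least $\log N_d/(2\log p)$ edges.

From now on $F$ is the tree of Theorem 1.

**Theorem 2.** *The estimate $\hat\beta$ is computable in a number of arithmetic operations polynomial in $p$, $T$ and $n$. Let $\beta$ and the counts $n_{t,i}\ge0$ be arbitrary. For every signal $b$ with $M$ change points and clusterings $P_1,\dots,P_{M+1}$,*

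$$\begin{aligned}\mathbb E\|\hat\beta-\beta\|_n^2&\le6\|b-\beta\|_n^2+6\lambda\sigma^2\sum_m\{1+\operatorname{cut}_F(P_m)\}\\&\le6\|b-\beta\|_n^2+C\lambda\sigma^2L^8\sum_m\{1+H(P_m)\}.\end{aligned}$$

**Theorem 3.** *Suppose all $n_{t,i}\ge1$. Fix the change points, sets $W_m\subseteq V$ and integers $d_m\ge1$. Let $\Theta$ consist of the signals that, in each interval $m$, are constant on the clusters of a member of $\mathcal P(W_m,d_m)$. Then*

$$\inf_{\tilde\beta}\sup_{\beta\in\Theta}\mathbb E\|\tilde\beta-\beta\|_n^2\ge\frac{c\sigma^2}{L\log(2n)}\sum_m\{1+\log|\mathcal P(W_m,d_m)|\}.$$

Taking $W_m=V$, and then $W_m=W(P_m)$, gives the following.

**Corollary 1.** *Suppose all $n_{t,i}\ge1$.*

1. *For every graph, every $M<T$ and every $d$, consider the signals with at most $M$ change points and at most $d$ clusters per interval. Their minimax risk is $\sigma^2(M+1)(1+\log N_d)$ up to powers of $\log(2n)$, and $\hat\beta$ attains it within a factor $C\log^{11}(2n)$.*
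2. *At each signal, the risk of $\hat\beta$ is at most $C\log^{11}(2n)$ times the minimax risk over the class $\Theta$ defined by that signal's own change points, boundaries and numbers of clusters.*

Theorem 2 also controls missed change points. Suppose $n_{t,i}=1$, and let $\kappa_m$ be the Euclidean size of the $m$th jump. Let $r_m$ be its distance to the nearest fitted change point, truncated at the lengths of the two adjacent true intervals. The fit is constant over the $r_m$ times on both sides of the jump, which costs at least $r_m\kappa_m^2/2$. Each time is counted at most twice, so $\sum_m r_m\kappa_m^2\le4\|\hat\beta-\beta\|_n^2$.

## III. Exact Minimization of $\mathrm{MDL}_F$

### A. Construction of the Tree

For $X\subseteq V$, call a connected spanning subgraph of $G$ an *$X$-preserver* if it has the same maximum number of node-disjoint $U$–$U'$ paths as $G$, for all $U,U'\subseteq X$ of size at most seven. This can be tested with $O(p^{14})$ maximum flow computations. Preserving connectivity among terminals is a familiar idea in sparsification; see, e.g., [14]. Here we apply it to a shrinking sequence of terminal sets.

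**Algorithm 1** Construction of $F$

Set $X_0=V$ and $G_{-1}=G$. For $j=0,1,\dots$:

1. Delete edges from $G_{j-1}$ one at a time until an edge-minimal $X_j$-preserver $G_j$ remains.
2. If $X_j=\emptyset$, return $F=G_j$.
3. For all $Y\subseteq V$ with $|Y|\le6$, list the components of $G-Y$ that contain more than $22L$ nodes of $X_j$.
4. Form a set $X_{j+1}\subseteq X_j$ meeting all listed components, by repeatedly adding a node that lies in the most components not yet met.

At most $(2p)^7$ components are listed. Each added node meets at least a fraction $22L/|X_j|$ of those remaining. Since $(2p)^7e^{-22L/3}<1$, we have $|X_{j+1}|\le|X_j|/2$. There are therefore $O(L)$ rounds. The output is a minimal connected spanning subgraph, hence a tree.

### B. Dynamic Programming

Fix a time interval, and let $q_i(\mu)$ be the contribution of node $i$ to the first term of (1) at level $\mu$. From the leaves upward, compute

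$$f_i(\mu)=q_i(\mu)+\sum_{k\text{ child of }i}\min\{f_k(\mu),\ \lambda+\min_\nu f_k(\nu)\}.$$

The optimal cost of the interval is $\lambda+\min_\mu f_{\rm root}(\mu)$. A shortest path computation over the $O(T^2)$ intervals then gives the change points.

Only polynomially many levels are needed. Compare an optimal subtree with its split into single nodes at their rounded sample means. The comparison shows that its level is within $\sigma\sqrt{1+2\lambda p}$ of the sample mean of each observed node in it. A subtree without observations may take level zero. This leaves $O(p\sqrt{\lambda pn})$ candidate levels per interval.

## IV. Examples

### A. Ladders and Wheels

In a planar graph, clusterings with two clusters correspond to cycles of the dual graph. It follows that $N_2=O(p^2)$ for ladders and wheels. With two clusters per interval, the risk of $\hat\beta$ is thus $\sigma^2(M+1)$ times a polylogarithmic factor.

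Separating the two banks of a ladder, or the center of a wheel from its rim, cuts order $p$ edges. Each has effective resistance at least $1/3$. The bounds of [4] are then at least of order $\sigma^2p$, even for $T=1$. The membership code $p\log d$ of [1] also has length of order $p$.

### B. Regular Grid

Two interlocking combs in a square grid can leave a constant fraction of the nodes adjacent to both. Hence $N_2\ge2^{cp}$, and by Theorem 3 connectivity alone cannot improve the worst-case risk polynomially. For a straight boundary, however, both $H(P)$ and the cut size are of order $\sqrt p$. The same estimator adapts to this smaller complexity.

## V. Concluding Remarks

Up to logarithmic factors, estimating a signal with connected clusters on any graph reduces to segmenting one tree, chosen before the data are seen.

The result has limitations. Algorithm 1 is polynomial but too slow for large graphs as stated. The noise level is assumed known, and the fitted number of subtrees is not an estimate of the true number of clusters. We have not optimized the logarithmic exponents, and we do not know whether $L^8$ in Theorem 1 can be replaced by a constant.

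## Appendix

The proof of Theorem 1 has two parts. Appendixes A to C define narrow ladder-like subgraphs, called strips, and show that $F$ uses few rungs of any of them. Appendixes D to I show that few strips cover the boundary of $P$, because otherwise one could produce too many members of $\mathcal P(W(P),d(P))$.

### A. Strips

A *strip* has at most three *rails*: a *spine* and up to two *sides*. It consists of *states* $S_0,\dots,S_m$, each listing distinct nodes, one per rail, and of edge-disjoint subgraphs called *steps*. The step from $S_{k-1}$ to $S_k$ is one of the following.

* A *rung* is an edge from the current spine entry to a current side entry. It leaves the state unchanged.
* A *link* replaces one entry $u$ by a node $u'$. It is a connected subgraph containing $u$ and $u'$, and none of its nodes other than $u$ occurs earlier.

Nodes of the strip outside $S_0\cup S_m$ are *inner*. We require every edge of the graph at an inner node to belong to a step.

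A *run* of consecutive steps is again a strip. A strip is *$X$-free* if it has no inner node in $X$. A link is *intact* in a subgraph if that subgraph joins $u$ to $u'$ within the link.

By reordering steps and merging links, without changing rungs or inner nodes, we always arrange two properties.

* (N1) Between two links of a side there is a rung of that side.
* (N2) While the spine entry is fixed, steps of the first side precede those of the second.

Sides without steps are ignored. There are at most five *kinds* of step, since links are classified by rail and rungs by side. A run is *complete* if it contains every kind occurring in the strip. A rail with a link is *moving*, and the single node of any other rail is a *hub*. The *slice* of a complete run is the set of its nodes other than hubs.

Suppose the strip has two disjoint complete runs. If the spine moves, every side has rungs by (N1). Otherwise, by (N2), there is just one side, and it moves and has rungs. In both cases each slice is connected, is adjacent to every hub, and contains the moving entries of its run's first and last states. Slices of runs separated by another complete run are disjoint.

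A *separation* labels the nodes of a graph by $1$, $2$ or $*$, with no edge between labels $1$ and $2$. Its *order* is the number of stars. By Menger's theorem, the maximum number of disjoint $U$–$U'$ paths is the least order of a separation with no $2$ on $U$ and no $1$ on $U'$.

**Lemma 1.** *Let $\mu$ be the run between two complete runs with slices $Z$ and $Z'$, and let $S$ be a state of $\mu$. Take a separation of the graph, or of the graph minus a rung of $\mu$ at state $S$, with no star in $Z\cup Z'$. The following relabeling gives a separation of the whole graph of no larger order.*

1. *If $Z$ and $Z'$ have the same label, give it to all inner nodes of $\mu$.*
2. *Otherwise, star the entries of $S$. Give each other inner node of $\mu$ the label of $Z$ if it occurs before $S$, and that of $Z'$ if it occurs after $S$.*

*Proof:* Every edge at an inner node of $\mu$ belongs to a step of $\mu$. In the first case, each hub has a star or the common label, so all steps of $\mu$ are properly labeled.

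In the second case, every hub already has a star. Each moving rail joins $Z$ to $Z'$, so it has a star at an inner node of $\mu$. Afterward it has exactly one star within $\mu$. Apart from stars, steps before $S$ carry only the label of $Z$, and steps after $S$ only that of $Z'$. ∎

### B. Lemmas 2 and 3 and Their Proofs

Call a run *$X$-safe* if its links are intact in every $X$-preserver.

**Lemma 2.** *For any $X$, a strip of $G$ can be divided into $O(1)$ runs, each of which is $X$-safe, $X$-free or a single step.*

*Proof:* We use induction on the number of kinds. Remove the shortest initial run that is complete and not $X$-free. Do this thirteen times from the left, and then thirteen times from the right. Each removed run consists of one step and a run that is incomplete or $X$-free. If the procedure stops early, the remainder is also incomplete or $X$-free. Induction handles the incomplete runs. It remains to show that the middle is safe when all twenty-six removals succeed.

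Form $U$ by taking an inner node in $X$ from each of the seven odd-numbered left runs. Form $U'$ likewise on the right. Let a middle link lead from $u$ to $u'$, and let $S$ be the state before it.

The set $S_0\cup S$ separates $U$ from $U'$, so a minimum separation has at most six stars. Some left slice is therefore labeled entirely $1$, and some right slice entirely $2$. Apply Lemma 1 at $S$. The result is a minimum separation for $U$ and $U'$ with a star at $u$.

Suppose the link is not intact in a spanning subgraph $G'$. Give label $1$ to $u$ and to all nodes that $u$ reaches within the link in $G'$. This is a separation of $G'$ of smaller order, so $G'$ is not an $X$-preserver. ∎

**Lemma 3.** *An edge-minimal $X$-preserver $G'$ contains $O(1)$ rungs of any $X$-free strip whose links are intact in $G'$.*

*Proof:* As $G'$ is connected, its intersection with an intact link is connected. The surviving steps therefore form a strip of $G'$, which we normalize.

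Suppose a rung $e$ of this strip has thirteen disjoint complete runs on each side. Then $G'-e$ is connected, since both ends of $e$ reach an earlier slice. Any separation of $G'-e$ of order at most six leaves a slice on each side without stars. Lemma 1 converts it into a separation of $G'$ of no larger order, and labels on $X$ change only to stars. Hence $G'-e$ is an $X$-preserver, contrary to minimality.

Thus the strip either has no rungs or has fewer than twenty-seven disjoint complete runs. In the latter case it divides greedily into $O(1)$ incomplete runs and single steps. Induction on the number of kinds finishes the proof. ∎

### C. Lemma 4 and Its Proof

**Lemma 4.** *The tree $F$ contains $O(L^2)$ rungs of any strip of $G$.*

*Proof:* For each $j$, divide the strip by Lemma 2 with $X=X_j$. Let $s_j$ count the rungs of $F$ outside the runs designated safe. A $V$-free run has at most six nodes, so $s_0=O(1)$. In the last round we designate the whole strip as one $\emptyset$-free run. It therefore suffices to prove $s_{j+1}\le s_j+O(L)$.

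Overlay the two divisions. Apart from $O(1)$ single steps, the newly counted rungs lie in $O(1)$ runs that are both $X_j$-safe and $X_{j+1}$-free. Consider one such run, and let $Y$ be the union of its end states.

On each rail, the links other than the first and last lie in one component of $G-Y$. This component consists of inner nodes, so it misses $X_{j+1}$. It therefore has at most $22L$ nodes of $X_j$. Thus only $O(L)$ links of the run introduce a node of $X_j$. Removing them leaves $O(L)$ runs that are $X_j$-free and whose links are intact in $G_j$. By Lemma 3, each has $O(1)$ rungs in $G_j\supseteq F$. ∎

### D. Reduction to Two Trees

Fix $P$ with $d=d(P)\ge2$, and put $h=H(P)+1$. Merging clusters along subsets of a spanning tree of their adjacency graph shows that $h\ge d$.

By a random assignment, we can group the clusters into two classes $V_A,V_B$ so that at least half of the cut edges of $F$ join the classes. Call all edges between the classes *cross edges*, and let $W\subseteq W(P)$ be their endpoints. Call the components of $G-W$ *blobs*. Form $G^+$ by adding at most $d-2$ auxiliary edges, with endpoints in $W$, to make each class connected.

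Consider the red–blue colorings of $G^+$ that are constant on blobs and have two nonempty connected color classes. The monochromatic components in $G$ of such a coloring form a member of $\mathcal P(W(P),d)$. They determine the coloring up to exchanging the colors. Hence

$$\text{there are at most }2^h\text{ such colorings.}\tag{2}$$

Any two disjoint nonempty connected sets, each a union of blobs and nodes of $W$, can be grown into such a coloring.

Let $\Gamma$ be the graph on $W\cap V_A$ in which two nodes are adjacent if they are adjacent in $G^+$ or have a common neighboring blob. In any rooted spanning tree of $\Gamma$, an arbitrary subset of the nonroot leaves can be given the color of $V_B$. By (2), there are at most $h$ such leaves. It follows that closed neighborhoods in $\Gamma$ satisfy

$$|N[U]|\le3|U|+h.\tag{3}$$

Indeed, cover $N[U]$ by disjoint stars centered in $U$. Join them by $|U|-1$ paths, each destroying at most two leaves, and then attach the remaining nodes.

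Take a maximal set $U$ of nodes of degree at least three whose closed neighborhoods are disjoint. By (3), $|U|\le h$. Every node of degree at least three is within distance two of $U$. Three applications of (3) show that these nodes and their neighbors number $O(h)$.

Contract each blob of $G^+[V_A]$ into one of its neighbors, and choose a rooted spanning tree $A$ of the result. It is also a spanning tree of $\Gamma$. *Mark* the $O(h)$ nodes just counted, the root and leaves of $A$, and the endpoints of auxiliary edges. If $\Gamma$ has at most three nodes, mark them all. Construct and mark $B$ in the same way from $V_B$. More nodes will be marked below.

An unmarked node $v$ has the same two neighbors in its tree as in the corresponding graph $\Gamma$, and lies in no triangle of $\Gamma$. So a blob adjacent to $v$ has neighborhood $\{v\}$ or $\{v,v'\}$, where $v'$ is a tree neighbor.

For a marked set $K$, we use the following terms.

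* A *$K$-segment* is a component of $A-K$ or $B-K$. It is a path.
* A *$K$-piece* is a $K$-segment or a single node of $K$. There are at most $2|K|$ pieces.
* A *block* is a subpath of a segment.
* One set *sees* another if a cross edge joins them.

Blocks are intervals on disjoint paths. Hence, if no more than $N$ disjoint blocks have a given property, marking $N$ nodes eliminates all blocks with that property.

The cross edges between two paths are *monotone* if, for suitable orientations, there are no two of them, $ab$ and $a'b'$, with $a<a'$ and $b>b'$.

**Lemma 5.** *Let $Q$ be a block, and take one or two disjoint blocks or single nodes of the other tree. Suppose their cross edges to $Q$ are monotone, and that these include every cross edge at a nonterminal node of any of the paths. Then these cross edges are the rungs of a strip of $G$.*

*Proof:* Use $Q$ as the spine and the other paths as sides. For consecutive nodes $u,u'$ on a path, form a link from the edge $uu'$, if present, and the blobs with neighborhood $\{u\}$ or $\{u,u'\}$, together with their attaching edges. Monotonicity allows the paths to be traversed so that each cross edge joins two current entries. Every edge at an inner node then lies in a step. ∎

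### E. Lemmas 6 and 7 and Their Proofs

Let $G^\circ$ consist of $A$, $B$ and the cross edges. A *scheme* is a pair of disjoint nonempty connected sets in $G^\circ$, called red and blue. Every scheme extends to a coloring counted in (2). All statements below also hold with $A$ and $B$ exchanged.

**Lemma 6.** *Suppose a scheme has $k$ monochromatic components in $A$. If $N$ disjoint blocks of $B$ each see both colors, then $N\le h+2k$.*

*Proof:* Join the red components of $A$ one at a time, always using a shortest red path from the components already joined to a new one. The interior of this path is a path in $B$, and only its first and last nodes can have a red neighbor in $A$.

A block that meets this interior but contains neither of those two nodes lies entirely within it, because its nodes have degree two in $B$. Such a block cannot see red. So the path meets at most two of our blocks. Treat blue likewise.

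The colored nodes of $A$ and these paths form a scheme that avoids at least $N-2k$ of the blocks. Each avoided block can be given either color. Now apply (2). ∎

We next divide each tree into *legs*. From every leaf, take the maximal upward path of nonroot nodes with at most one child. These legs form the lowest *layer*. Delete them and repeat. The root alone forms the last leg and the top layer.

The number of leaves at least halves in each round, so there are $O(L)$ layers and $O(h)$ legs. Each segment lies in one leg, and each nonroot leg is attached to a higher layer.

**Lemma 7.** *After marking $O(hL)$ more nodes, every segment sees only one leg.*

*Proof:* Consider disjoint blocks of $B$ that see two legs, with $i$ the lowest layer seen. Color the layers of $A$ above $i$ red. Color $B$ and the layers of $A$ below $i$ blue. Color the legs of layer $i$ independently at random.

This is a scheme, since every node of $A$ has a cross edge. Each block sees both colors with probability at least $1/2$, so by Lemma 6 there are $O(h)$ blocks. Sum over $i$. ∎

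### F. Lemmas 8 and 9 and Their Proofs

A *box* $(I,J)$ consists of a subpath $I$ of a leg of $A$ and a subpath $J$ of a leg of $B$. Boxes are *disjoint* if they share no node.

A box is *twisted* if its cross edges are not monotone. It then has two node-disjoint cross edges in the same order on both paths, and two in opposite orders. It is *twisted at* an edge $z$ of $I$ if both pairs can be chosen with their endpoints in $I$ on opposite sides of $z$.

Any coloring of the four ends of a twisted box extends to the whole box, with each color class connected and at most one color change on each path. If both paths change color, use the appropriate pair of cross edges. If just one does, put the change between the endpoints of either pair. If neither does, the claim is immediate. When the box is twisted at $z$, a change on $I$ can be placed at $z$.

Let legs $\alpha$ and $\beta$ see each other. Say that $\alpha$ is *tied to* $\beta$ if it sees no other leg in the layer of $\beta$. Call $(\alpha,\beta)$ *admissible* if $\alpha$ is tied to $\beta$, or if $\beta$ is not tied to $\alpha$. At least one of $(\alpha,\beta)$ and $(\beta,\alpha)$ is admissible.

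**Lemma 8.** *Fix a layer of each tree. Take $s$ disjoint twisted boxes on admissible pairs $(\alpha,\beta)$ from these layers, with $\alpha\subseteq A$. There is a random subfamily, containing each box with probability at least $1/16$, with the following property.*

*For each subset of the subfamily, some scheme colors all the paths $I$, changes color once on those of the subset and never on the others, and has at most $2s+1$ monochromatic components in $A$. For a box twisted at $z$, the change can be placed at $z$.*

*Proof:* On each leg of $A$, group the boxes from the top into maximal consecutive *series* that use the same leg of $B$. *Reserve* each leg of the two layers independently with probability $1/2$. A reserved leg of $B$ that sees a reserved leg of $A$ is a *helper*. A series is *active* if both of its legs are unreserved, and it is either last on its leg of $A$ or followed by a series that uses a helper. The subfamily consists of the boxes of active series.

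Suppose a series on $(\alpha,\beta)$ is followed by one on $(\alpha,\beta')$. Then $\alpha$ is not tied to $\beta'$. By admissibility, $\beta'$ sees another leg $\alpha'$ in the layer of $\alpha$. The series is active whenever $\alpha',\beta'$ are reserved and $\alpha,\beta$ are not. This proves the probability bound.

Leave the lower layers uncolored. Color the higher layers of $A$ red and those of $B$ blue. Call the smallest subpath of $A$ containing the paths $I$ of an active series an *arm*, and extend it to the bottom of its leg if the series is last. Color red the helpers and all nodes of the chosen layer of $A$ outside arms.

This red set $R$ is connected. Indeed, each stretch of a leg outside arms either starts at the top of the leg or sees a helper, and each helper sees a reserved leg, which is entirely red. Moreover, the top of each arm is adjacent to $R$.

Fix a leg $\beta$ with active boxes. We define two spanning trees whose vertices are these boxes.

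* In the first, the edges are the stretches between consecutive boxes on an arm, together with edges joining the first box of one arm to the first boxes of the other arms. The latter edges represent connections through $R$ and are red. Color each arm starting with red, and switch color at the boxes of the given subset. This colors the first tree.
* In the second, the edges are the stretches of $\beta$ between consecutive active boxes.

Greene's exchange theorem [15] states that, for two bases of a matroid and any partition $E_1\sqcup E_2$ of the first, the second has a partition $E_1'\sqcup E_2'$ such that both $E_1\cup E_1'$ and $E_2\cup E_2'$ are bases. Apply it to the graphic matroid of the disjoint union of the two edge sets. It colors the second tree so that the red edges and the blue edges each connect all the boxes.

Color the two end stretches of $\beta$ blue, and extend the colors into each box as described above. All red parts are now joined to $R$, and all blue parts to the higher layers of $B$. Different legs $\beta$ use different arms, so they can be treated independently. On $A$, colors change only within boxes and just below arms, hence at most $2s$ times. ∎

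**Lemma 9.** *There is a marked set $K_0$ of size $O(hL^2)$ such that every segment sees one leg, and the cross edges between any two segments are monotone.*

*Proof:* Start from Lemma 7. In Lemma 8, different subsets give different colorings, so $s\le16h$ by (2). Summing over pairs of layers and both directions of admissibility, any family of disjoint twisted boxes has size $O(hL^2)$.

Tardos [16] proved the following for a finite family of pairs of intervals, one on each of two disjoint lines: if at most $\nu$ members are pairwise disjoint, then $2\nu$ points meet all members. Lay the segments of $A$ on one line and those of $B$ on the other. Apply the theorem to the twisted boxes contained in segments, and mark the resulting points, which can be taken to be nodes. ∎

### G. Lemma 10 and Its Proof

Given a marked set, halve the sequence of pieces on each leg recursively. Call the resulting subpaths *windows*. There are $O(L)$ depths, and windows of equal depth are disjoint. The *middle edge* of a window joins its two halves.

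**Lemma 10.** *A marked set $K\supseteq K_0$ can be enlarged by $O(|K|L^2+hL^4)$ nodes so that each resulting segment sees at most two $K$-pieces.*

*Proof:* We bound the size of a family of disjoint blocks of $B$ that each see three $K$-pieces. For each block choose three such pieces, which lie on one leg, and assign the block to the smallest window containing them. Its *class* records the layers of the two legs, the depth of the window, and which half contains the middle piece.

There are $O(L^3)$ classes, and a given piece is a middle piece in only $O(L^2)$ of them. Whenever a piece is the middle piece of at most two blocks of a class, discard those blocks. This discards $O(|K|L^2)$ blocks.

Fix a class. For each window $I$ with remaining blocks, take the middle piece farthest from its middle edge. Let $M_I$ be the subpath running from the middle edge through that piece, within that half. Every remaining block assigned to $I$ sees both $M_I$ and $I\setminus M_I$. Choose three blocks with this farthest middle piece. Each sees $M_I$ and both components of $I\setminus M_I$.

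For a selection of windows, we will color $M_I$ blue and color one of the three blocks, the *bypass*, red. The rest of this layer of $A$ and all higher layers of $A$ will be red. The bypasses keep red connected. The higher layers of $B$ will be blue. To connect blue, we divide the windows into $O(L)$ types.

*1) Case 1:* The three blocks do not lie on one leg. These windows form one type. Choose a bypass and a second block on a different leg. Reserve each leg in this layer of $B$ with probability $1/2$, and color the unreserved legs blue. Select $I$ if its bypass lies on a reserved leg and its second block does not. This has probability $1/4$, and every selected $M_I$ sees a blue leg.

*2) Case 2:* The three blocks lie on one leg. Take the middle one as the bypass. On each leg of $B$, halve the sequence of all chosen blocks recursively. The smallest group containing the triple has the triple's first block in its upper half and its last block in its lower half. The type records the depth of this group and the half containing the bypass.

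Select all windows of one type. Their groups occupy disjoint subpaths. Suppose the bypasses lie in upper halves, the other case being symmetric. Color the legs of this layer blue, except for the stretch from the first bypass to the last in each group. Every $M_I$ of a group sees the blue part below this stretch. The $M_I$ belonging to the first bypass also sees the blue part above it. So blue is connected.

In both cases, Lemma 6 shows that a type with $s$ windows has $O(h+s)$ blocks. Over all classes there are $O(|K|L^2)$ windows with blocks, since each has its own pair of a middle piece and a class. Summing over the $O(L^4)$ classes and types proves the lemma. ∎

### H. Lemma 11 and Its Proof

Apply Lemma 10 to $K_0$, and call the result $K_1$. Then $|K_1|=O(hL^4)$, and every $K_1$-segment sees at most two $K_0$-pieces. Call a subpath of a $K_1$-segment *one-sided* or *two-sided* according to whether it sees one or two $K_0$-pieces.

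**Lemma 11.** *There is a marked set $K_2\supseteq K_1$ of size $O(hL^4)$ such that no cross edge joins two two-sided $K_2$-segments.*

*Proof:* Consider disjoint two-sided blocks of $B$, each lying on a leg $\beta$ and seeing a leg $\alpha$ with $(\alpha,\beta)$ admissible. Discard those that are alone in their $K_1$-segment. There are $O(hL^4)$ of these.

Each $K_1$-segment $J$ with remaining blocks contains two that see the same two $K_0$-pieces. Let $I$ be the smallest $K_0$-window containing those pieces. Then $(I,J)$ is twisted at the middle edge of $I$.

Classify the segments by the two layers and the depth of $I$. Within a class, choose one segment for each of the $s$ windows that occur. The resulting boxes are disjoint. Lemma 8 gives a random scheme in which each of these windows changes color at its middle edge with probability at least $1/16$. When it does, all its blocks see both colors. By Lemma 6, the class has $O(h+s)$ blocks.

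There are $O(L^3)$ classes, and their values of $s$ sum to $O(|K_1|)$. So $O(hL^4)$ marks eliminate all blocks of this form. Do the same with $A$ and $B$ exchanged. The claim follows because any two legs that see each other are admissible in at least one direction. ∎

### I. Proof of Theorem 1

The case $d(P)=1$ is trivial. Otherwise, apply Lemma 10 to $K_2$ to obtain a set $K_3$ of size $O(hL^6)$. Consider the pairs of $K_3$-pieces that see each other and include at least one segment.

*There are $O(|K_3|)$ such pairs.* Each segment sees at most two nodes of $K_2$, which accounts for the pairs involving such a node. In every other pair, both pieces lie within $K_1$-segments, so each sees at most two $K_0$-pieces. Within two fixed $K_0$-segments, monotonicity bounds the number of pairs by the number of pieces involved. Each piece is involved at most twice, which proves the claim.

*The cross edges of each pair are rungs of a single strip.* There are two cases.

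*1) Case 1:* One member $Q$ is a segment inside a two-sided $K_2$-segment. It sees at most two $K_2$-pieces. By Lemma 11, each is a single node or a one-sided segment. In each, take the smallest subpath containing the neighbors of $Q$. A one-sided segment here sees only the $K_0$-segment containing $Q$. By monotonicity, the nonterminal nodes of its subpath therefore see only $Q$. Lemma 5 applies with spine $Q$.

*2) Case 2:* Otherwise, each member is a single node or is one-sided. In each, take the smallest subpath containing the endpoints of the pair's cross edges. By monotonicity, the nonterminal nodes of either subpath see only the other subpath. Lemma 5 applies again.

Since $F$ is a tree, at most $|K_3|$ of its edges have both endpoints in $K_3$. All its other cross edges are rungs of the $O(|K_3|)$ strips just found. By Lemma 4, $F$ has $O(hL^8)$ cross edges. These make up at least half of $\operatorname{cut}_F(P)$, and $h\le2H(P)$. The running time was established in Section III-A. ∎

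### J. Proof of Theorem 2

Computation was treated in Section III-B. The risk bound follows the usual argument for Gaussian model selection [17].

First let $b$ be a candidate in (1), with $D_b$ subtrees, and regard signals as vectors in $\mathbb R^n$. For a tree model $\mathfrak m$ with $D_{\mathfrak m}$ subtrees, let $Z_{\mathfrak m}$ be the squared norm of the projection of $\varepsilon$ on the sum of the linear spaces of $\mathfrak m$ and of the model of $b$. Then $\mathbb Ee^{Z_{\mathfrak m}/4}\le2^{(D_{\mathfrak m}+D_b)/2}$.

For the selected model $\hat{\mathfrak m}$, minimality gives

$$\|\hat\beta-\beta\|_n^2\le\|b-\beta\|_n^2+2\sigma\langle\varepsilon,\hat\beta-b\rangle+2\lambda\sigma^2(D_b-D_{\hat{\mathfrak m}}).$$

The middle term is at most $4\sigma^2Z_{\hat{\mathfrak m}}+\frac12\|\hat\beta-\beta\|_n^2+\frac12\|b-\beta\|_n^2$. Therefore

$$\|\hat\beta-\beta\|_n^2\le3\|b-\beta\|_n^2+4\lambda\sigma^2D_b+32\sigma^2\max_{\mathfrak m}\{Z_{\mathfrak m}/4-D_{\mathfrak m}\log(3pT)\}.$$

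By Jensen's inequality and the count of tree models, the expected maximum is at most

$$\log\Big(2^{D_b/2}\sum_{D\ge1}(\sqrt2/3)^D\Big)\le\tfrac12D_b\log2.$$

The risk is thus at most $3\|b-\beta\|_n^2+5\lambda\sigma^2D_b$.

A general $b$ belongs to a tree model with $D_b=\sum_m\{1+\operatorname{cut}_F(P_m)\}$. Rounding its levels changes it by at most $\sigma^2/4$ in squared norm. This proves the first inequality, and Theorem 1 gives the second. ∎

### K. Proof of Theorem 3

Under independent priors on the intervals, Bayes risks add. It suffices to treat one interval, with family $\mathcal P=\mathcal P(W_m,d_m)$. A two-point prior on constant signals has Bayes risk at least $c\sigma^2$.

Let $\mathcal A$ consist of the indicator vectors of unions of clusters of members of $\mathcal P$. Writing cluster labels in binary shows that $|\mathcal P|\le|\mathcal A|^{\lceil\log_2p\rceil}$. Equip $\mathcal A$ with the Hamming distance in which each node is weighted by its number of measurements in the interval. Nonzero distances lie in $[1,n]$.

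We pass from global to local entropy as in [18]. Let $\mathcal A_k$ be a maximal subset with pairwise distances at least $2^k$, and put $q=\lfloor\log_2n\rfloor+1$. Then $\mathcal A_0=\mathcal A$ and $|\mathcal A_q|=1$. For some $k<q$ we therefore have $|\mathcal A_k|/|\mathcal A_{k+1}|\ge|\mathcal A|^{1/q}$.

Balls of radius $2^{k+1}$ around $\mathcal A_{k+1}$ cover $\mathcal A$. Hence there are $N\ge|\mathcal A|^{1/q}$ vectors whose pairwise distances lie in $[2^k,2^{k+2}]$.

If $N<4$, the two-point bound suffices. Otherwise, multiply these vectors by $\delta$, where $\delta^22^k=\sigma^2(\log N)/8$, and put the uniform prior on them. All pairwise Kullback–Leibler divergences are at most $(\log N)/4$. By Fano's inequality, any rule for identifying the vector errs with probability at least $1/4$. The Bayes risk is therefore at least

$$\frac{\delta^22^k}{16}=\frac{\sigma^2\log N}{128}\ge\frac{c\sigma^2\log|\mathcal P|}{L\log(2n)}.$$

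Taking the better of the two priors completes the proof. ∎
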